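# The Sample Cost of (Sum-of-Squares) Certainty for Gaussian Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Schuurmans and Greiner showed that a sequential learner which knows the domain distribution can be *certain* of its accuracy, and that one simple stopping rule does this with optimally few examples. They left open how to implement the rule efficiently. We study this question for homogeneous halfspaces under the Gaussian distribution on $\mathbb R^d$, where the optimal rule uses $\Theta(d/\epsilon)$ examples.

We prove that a learner which justifies stopping by a sum-of-squares proof of degree $D$ needs $\Omega\big(d^{5/4}/(\epsilon(D\ln d)^3)\big)$ examples on average, for every target. Conversely, a polynomial time learner using proofs of degree 2 attains certainty from $O(d^{5/4}(\ln d)^{1/4}/\epsilon)$ expected examples. So for proofs of constant or polylogarithmic degree, the sample cost is $d^{5/4}/\epsilon$ up to powers of $\ln d$. The lower bound needs no complexity assumption, but it concerns this proof system rather than all efficient algorithms.

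## 1 Introduction

We consider learning a concept from random examples when the hypothesis must be $\epsilon$-accurate with probability 1. Schuurmans and Greiner (1997) call this *certainly approximately correct* (CAC) learning. Their procedure $S$ draws examples until one hypothesis is within $\epsilon$ of every consistent concept, and no CAC-learner has a smaller expected sample size. Their aim was to save data at a small cost in computation, and they identified the stopping test as the main obstacle.

**Computational issue:** For halfspaces, an accurate hypothesis is easy to find by linear programming. To be certain of it, however, the learner must bound the diameter of the polyhedron of consistent weight vectors, which is a nonconvex problem. The standard general method for proving such bounds is the sum-of-squares hierarchy of semidefinite programs. How many extra examples does this method need?

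We show that at low degree it needs a factor of about $d^{1/4}$ more. Matching $S$ to within a constant factor requires degree $\Omega(d^{1/12}/\ln d)$. Earlier lower bounds for sequential learning (Schuurmans and Greiner, 1995) count only information, and so do not detect this cost.

The main step is a lower bound for random inequalities $\langle g_i,u\rangle\ge -t_i$ in a unit vector $u$. The closest earlier results are these:

1. Ghosh et al. (2020) show that degree $d^{\Omega(\eta)}$ is needed to refute $d^{3/2-\eta}$ random equations $\langle g_i,u\rangle^2=1$. This corresponds to slack $t_i=1$.
2. Diakonikolas et al. (2024) allow general laws for $\langle g_i,u\rangle$, with $k$th Hermite moments at most $(\ln d)^{O(k)}$. They constrain sample averages and reach degree $(\ln d)^{1/2-o(1)}$.

We handle individual inequalities and their products, with slacks down to about $d^{-1/4}$, and we reach polynomial degree when the slacks are polynomially larger than that. Like both papers, we start from *pseudo-calibration* (Barak et al., 2019). In place of their graph matrix analysis, we prove positivity by comparing two factorizations of one formal power series.

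**Overview:** Section 2 defines certified learning. Section 3 gives a simple stopping rule and the upper bound. Section 4 develops the lower bound, and Section 5 completes it by truncating the series. Section 6 concludes.

## 2 Certified learning of halfspaces

Throughout, $d\ge 8$ and $0<\epsilon\le 1/12$ unless stated otherwise, and $c,C$ denote positive absolute constants. The distribution is $\mathrm P=N(0,I_d)$. The concepts are $\{x:\langle w,x\rangle\ge0\}$ for unit vectors $w$. The distance between two concepts is their angle divided by $\pi$. We write $T^L$ for the number of examples a learner $L$ draws.

Let $w^*$ be the target, and let $a_i$ be the $i$th example multiplied by its $\pm1$ label. Write
$$a_i=z_iw^*+g_i,\qquad w=w_0w^*+v,\qquad g_i,v\perp w^*.$$
Then $z_i$ is the absolute value of a standard normal, and $g_i$ is an independent standard Gaussian vector in $(w^*)^\perp$. Given $n$ examples and a unit hypothesis $h$, put
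$$\ell_i(w)=\langle a_i,w\rangle\quad(1\le i\le n),\qquad \ell_0(w)=\cos\pi\epsilon-\langle h,w\rangle .$$
We call $\ell_1,\dots,\ell_n$ the *margins*. A unit vector makes all of $\ell_0,\dots,\ell_n$ nonnegative exactly when it is consistent and at distance at least $\epsilon$ from $h$.

**Definition 1 (Certificate)** *Let $\mathcal K_D$ be the convex cone of functions on the unit sphere generated by*
$$q^2\prod_{i\in I}\ell_i,\qquad q\text{ a polynomial},\quad I\subseteq\{0,\dots,n\},\quad 2\deg q+|I|\le D .$$
*We say $h$ has a* certificate of degree $D$ *if $-1\in\mathcal K_D$.*

A certificate proves that $h$ is within $\epsilon$ of every consistent concept. For a given $h$, searching for one is a semidefinite program of size $(n+d)^{O(D)}$. Note that $\mathcal K_D\mathcal K_{D'}\subseteq\mathcal K_{D+D'}$, since repeated factors can be absorbed into the square.

> **Procedure $S_D(\epsilon)$**
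> - Draw examples until some unit vector $h$ has a certificate of degree $D$.
> - Return $h$.

*Figure 1: Procedure $S_D$*

No learner that relies on degree $D$ certificates can stop before $S_D$, however it chooses $h$. For comparison, the unrestricted rule satisfies
$$\mathrm E\,T^S=\Theta(d/\epsilon)\qquad\text{(Long, 1995; Balcan and Long, 2013).}$$
General polynomial time methods approximate a diameter to within about $\sqrt d$ (Brieden et al., 2001), which leads to a stopping rule using about $d^{3/2}/\epsilon$ examples.

## 3 A simple stopping rule

Procedure $R$ in Figure 2 does better. It multiplies constraints in pairs, in the manner of Sherali and Adams (1990).

> **Procedure $R(\epsilon)$** Repeat the following.
> - Draw $n=\lceil Cd^{5/4}(\ln d)^{1/4}/\epsilon\rceil$ fresh examples.
> - Run the perceptron algorithm from zero for at most $10^6n^3d$ updates. If it separates the examples, normalize its output to get $h$. Otherwise start over.
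> - Minimize, to within $\epsilon^2/2$ over $\nu\in[0,n]^{n\times n}$, the convex function
> $$F(\nu)=\max_{\|w\|=1}\Big[1-\langle h,w\rangle^2+\sum_{i,j\ge1}\nu_{ij}\ell_i(w)\ell_j(w)\Big].$$
> - If the value found is at most $\epsilon^2$, return $h$.

*Figure 2: Procedure $R$*

**Theorem 1** *For every target and every even $D$ with $2\le D\le d/\ln d$,*
$$\mathrm E\,T^{S_D}=O\Big(\frac{d^{5/4}}{\epsilon}\Big(\frac{\ln d}{D}\Big)^{1/4}\Big).$$
*Procedure $R$ CAC-learns with certificates of degree 2 and attains this bound for $D=2$. Its expected number of arithmetic operations and eigenvalue computations is polynomial in $d$ and $1/\epsilon$.*

The proof uses the near orthogonality of the examples closest to the target's boundary. This is the coherence idea from sparse recovery (Donoho and Huo, 2001). For $D>2$ we combine it with bounds on small submatrices (Koiran and Zouzias, 2014) and multinomial averaging (cf. de Klerk et al., 2006).

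**Lemma 1** *Let $D$ be as above, $\rho=\epsilon/3$, and $n\ge Cd^{5/4}(\ln d/D)^{1/4}/\epsilon$. With probability at least $0.9$:*

*(a) $w^*$ is interior to the cone generated by $a_1,\dots,a_n$.*

*(b) There is a quadratic form $f(w)\le\rho^2w_0^2-\|v\|^2$ such that $w_0^{D-2}f$ is a nonnegative combination of products of $D$ margins. For $D=2$ the coefficients are at most $n/2$.*

*Proof.* Keep the $m=C_0d$ examples with smallest $z_i$, where $C_0$ is a large integer constant. Their $g_i$ are still independent Gaussians. Let $G$ have rows $g_i$, let $\bar g$ be their mean, and let $O$ be $GG^\top$ with its diagonal set to zero. With probability at least $0.9$ all of the following hold.

1. Every retained $z_i$ is at most $\tau=4m/n$.
2. The singular values of $G$ on $(w^*)^\perp$ lie in $[0.9\sqrt m,1.1\sqrt m]$.
3. Every $D\times D$ principal submatrix of $O$ has norm at most $\gamma=O(\sqrt{Dd\ln d})$, and $\gamma+\max_i\|g_i\|^2\le m/20$.
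4. $\|\bar g\|\le0.1$, and $\frac1m\sum_i|\langle g_i,v\rangle|\ge0.7\|v\|$ for all $v\perp w^*$.

Item 1 is a Chernoff bound, since $\tau\le1$ and $\Pr(z_i\le\tau)\ge\tau/2$. For items 2 and 3, the singular values of a $p\times k$ Gaussian matrix with $k\le p$ lie within $\sqrt k+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). A union bound over $m^D$ submatrices gives item 3, because $\gamma+\max_i\|g_i\|^2$ is then at most a universal constant times $d\ln C_0$. For item 4, $\mathrm E\|\bar g\|\le\sqrt{d/m}$. Also, symmetrization and contraction bound the expected largest deviation of the average from $\sqrt{2/\pi}$, over unit $v$, by $4\sqrt{d/m}$.

By item 4, $\max_i\langle g_i,v\rangle\ge0.3\|v\|$ for all $v\perp w^*$. So $-\bar g$ lies in the convex hull of the $g_i$. Hence there are weights $\mu_i\ge1$ with $\sum\mu_i=2m$ and $\sum\mu_ig_i=0$. Thus
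$$\sum_i\mu_i\ell_i=\zeta w_0\quad\text{with }0<\zeta\le2m\tau .$$
The weights are positive and the $a_i$ span $\mathbb R^d$, which proves (a).

For $k\in\mathbb N^m$ with $\sum k_i=D$, item 3 gives
$$\gamma D+\gamma\sum_i\frac{k_i(k_i-1)}{\mu_i^2}-\sum_{i\ne j}O_{ij}\frac{k_ik_j}{\mu_i\mu_j}\ \ge\ 0 .$$
Multiply this number by $\binom Dk\prod_i(\mu_i\ell_i)^{k_i}$ and sum over $k$. By the multinomial theorem, the result is a positive multiple of $w_0^{D-2}f$, where $\ell$ is the vector of retained margins and
$$f=\frac5{m^2}\Big(\frac{\gamma\zeta^2w_0^2}{D-1}+\gamma\|\ell\|^2-\ell^\top O\ell\Big).$$
Since $\ell=w_0z+Gv$, items 1–3 give
$$\ell^\top O\ell-\gamma\|\ell\|^2\ \ge\ \tfrac12\|G^\top Gv\|^2-w_0^2\|G^\top z\|^2-\tfrac m{20}\|\ell\|^2\ \ge\ m^2\big(0.2\|v\|^2-1.4\tau^2w_0^2\big).$$
So $f\le\big(\frac{20\gamma}{D-1}+7\big)\tau^2w_0^2-\|v\|^2$, and the coefficient of $w_0^2$ is at most $\rho^2$ by the choice of $n$. For $D=2$, the coefficient of $\ell_i\ell_j$ is $5m^{-2}(\gamma\mu_i\mu_j+\gamma 1_{i=j}-O_{ij})\le6\gamma\le n/2$. ∎

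*Proof of Theorem 1.* Suppose $h$ is a nonnegative combination of the $a_i$. Then $\langle h,w\rangle\in\mathcal K_1$, so
$$\cos^2\pi\epsilon-\langle h,w\rangle^2=\ell_0\cdot(\cos\pi\epsilon+\langle h,w\rangle)\in\mathcal K_2.\tag{1}$$

On the event of Lemma 1, take $h=w^*$. Then (1) reads $\|v\|^2-\sin^2\pi\epsilon\in\mathcal K_2$. Nonnegative quadratic forms are sums of squares, so (b) gives $w_0^{D-2}(\rho^2-\|v\|^2)\in\mathcal K_D$. Since $\rho<\sin\pi\epsilon$, these two facts give $-w_0^{D-2}\in\mathcal K_D$.

By (a), there is $b>0$ with $w_0\pm b\langle e,w\rangle\in\mathcal K_1$ for each standard basis vector $e$. Multiplying each pair and averaging gives $w_0^2-b^2/d\in\mathcal K_2$. Hence $w_0^{D-2}-(b^2/d)^{(D-2)/2}\in\mathcal K_D$, and so $-1\in\mathcal K_D$. Each disjoint batch of $n$ examples succeeds independently with probability at least $0.9$, which proves the bound for $S_D$.

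In procedure $R$, the perceptron's output is a nonnegative combination of the $a_i$, so (1) holds. If $F(\nu)\le\epsilon^2$, then $\epsilon^2-1+\langle h,w\rangle^2\in\mathcal K_2$. Adding (1) gives a negative constant, so every returned hypothesis has a certificate.

With probability at least $0.98$, $\min_iz_i\ge1/(100n)$ and $\max_i\|a_i\|^2\le100nd$. The perceptron then finishes in time, since it makes at most $\max\|a_i\|^2/\min z_i^2$ updates (Novikoff, 1962). Suppose also that Lemma 1 holds with $D=2$. Then $f(h)\ge0$, so $1-\langle h,w^*\rangle^2\le\rho^2$. For unit $w$ it follows that
$$1-\langle h,w\rangle^2+2f(w)\le2\|v\|^2+2\rho^2+2f(w)\le4\rho^2<\epsilon^2/2 .$$
Thus each round succeeds with probability at least $0.88$. Finally, $F$ is a largest eigenvalue and has Lipschitz constant at most $\sum_i\|a_i\|^2$. The subgradient method therefore minimizes it in polynomially many steps on average. ∎

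## 4 The lower bound: General theory

Raising the degree to any constant, or to any power of $\ln d$, does not improve the exponent $5/4$.

**Theorem 2** *For every target and every $D\ge1$,*
$$\mathrm E\,T^{S_D}\ \ge\ \frac{c\,d^{5/4}}{\epsilon\,(D\ln d)^3}.$$

We derive this from a general result on random inequalities. Integrals $du$ are over the uniform probability measure on the unit sphere.

**Theorem 3** *Let $d\ge3$ and $m,D\ge1$. Suppose $\sigma\in[0,\infty)^m$ satisfies*
$$\max\Big\{\frac{\|\sigma\|_\infty}{d^{1/4}},\ \frac{\|\sigma\|_2}{d^{3/4}}\Big\}\le\frac{c}{(D\ln(md))^3}.$$
*Let $g_1,\dots,g_m$ be independent $N(0,I_d)$ vectors. With probability at least $0.9$ there is a polynomial $\bar L(u)$ such that*
$$\int q(u)^2\prod_{i\in I}\big(1+\sigma_i\langle g_i,u\rangle\big)\,\bar L(u)\,du>0$$
*whenever $|I|\le D$, $\deg q\le D$, and $q$ does not vanish identically on the sphere.*

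*Proof of Theorem 2.* Put $M=c_1d^{5/4}/(D\ln d)^3$ for a small constant $c_1$, and let $n=\lfloor M/(12\epsilon)\rfloor$. It suffices to show that, with probability at least $1/2$, no $h$ has a certificate after $n$ examples.

Consider the concepts at distance $3\epsilon$ from the target:
$$w=\cos(3\pi\epsilon)\,w^*+\sin(3\pi\epsilon)\,u,\qquad u\perp w^*,\quad\|u\|=1 .$$
On these, $\ell_i$ is a positive multiple of $t_i+\langle g_i,u\rangle$, where $t_i=z_i/\tan3\pi\epsilon$. The density of $t_i$ is at most $12\epsilon$. So an interval of length $x$ contains at most $Mx$ of the $t_i$ in expectation.

Let $t_0=d/(100M)$. Call $i$ *near* if $t_i<t_0$, *middle* if $t_0\le t_i\le d^3$, and *far* otherwise. By Markov's inequality, with probability at least $0.93$:

- At most $d/4$ indices are near. (The expected number is at most $d/100$.)
- At most $d^5$ indices are middle. (The expected number is at most $Md^3$.)
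- The sum of $t_i^{-2}$ over middle indices is at most $10^4M^2/d$. (Its expectation is at most $M/t_0$.)
- Every far index has $\|g_i\|\le t_i$. (The expected number of exceptions is at most $M\int_{d^3}^\infty (d/t^2)\,\mathrm dt=M/d^2$.)

Restrict $u$ to be orthogonal to all near $g_i$. This leaves a subspace of dimension at least $d/2$. Given all the $z_i$ and the near $g_i$, the middle $g_i$ project to independent standard Gaussians in this subspace. For middle $i$ set $\sigma_i=1/t_i$, and pad with zeros to length $d^5$. Then $\|\sigma\|_\infty\le100M/d$ and $\|\sigma\|_2\le100M/\sqrt d$. For small $c_1$, Theorem 3 supplies $\bar L$, with further failure probability at most $0.1$.

Suppose some $h$ had a certificate. Then $h$ is within $\epsilon$ of $w^*$, so $\ell_0$ is nonnegative on our whole sphere of vectors $u$. So are the near and far margins. A nonconstant affine function that is nonnegative on a sphere is a sum of squares of affine functions there, because
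$$b_0+\langle b,u\rangle=(b_0-\|b\|)+\tfrac12\|b\|\,\big\|u+b/\|b\|\big\|^2 .$$
Each generator of $\mathcal K_D$ therefore restricts to a sum of terms of the kind in Theorem 3. Integrating the certificate against $\bar L$ gives $-\int\bar L\,du\ge0$. This contradicts the case $q=1$, $I=\emptyset$. ∎

**Note 1** *The proof shows that low degree reasoning cannot exclude a consistent halfspace at distance $3\epsilon$ from the target. No hypothesis, halfspace or not, is within $\epsilon$ of two such concepts.*

The rest of this section and the next prove Theorem 3. We factor a formal likelihood ratio in two ways. The first factorization is explicit and easy to bound, but it differentiates in $g=(g_1,\dots,g_m)$. The second acts separately at each value of $g$, which is what positivity requires. We transfer the bounds from the first to the second.

**A Poisson series:** A Poisson variable with mean $s^{-2}$, standardized to mean 0 and variance 1, always satisfies $1+sy\ge0$. We expand its density relative to the Gaussian as a formal series in $s$.

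Work with polynomials in $y$ under the standard Gaussian inner product. Let $\alpha=\partial_y$, with adjoint $\alpha^*=y-\partial_y$. The Hermite generating function $e_\theta=\exp(\theta y-\theta^2/2)$ satisfies
$$\alpha e_\theta=\theta e_\theta,\qquad\alpha^*e_\theta=\partial_\theta e_\theta,\qquad\langle e_\theta,e_{\theta'}\rangle=e^{\theta\theta'},\qquad e_\theta e_{\theta'}=e^{\theta\theta'}e_{\theta+\theta'} .$$
Put
$$\varphi(\theta)=\frac{e^{s\theta}-1}s,\qquad\chi(\theta)=\frac{e^{s\theta}-1-s\theta}{s^2}-\frac{\theta^2}2 .$$
Define a series of polynomials $\Lambda$ and a series of operators $U$ by
$$\Lambda(s,y)=e^{\chi(\alpha^*)}1,\qquad U(s)\,e_\theta=e^{\chi(\theta)}e_{\varphi(\theta)} .$$
The coefficient of $s^r$ in $\Lambda$ has degree at most $3r$. The map $U$ is the classical identification of Poisson and Gaussian chaos (cf. Hudson and Parthasarathy, 1984). We identify a polynomial with the operator of multiplication by it.

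**Lemma 2** *We have $U^*U=\Lambda$ and $(Ue^{s\alpha})^*(Ue^{s\alpha})=(1+sy)\Lambda$. Also $U(0)=\mathrm{Id}$, and*
$$\partial_sU=U\sum_{r\ge1}s^{r-1}\big(b_r\,\alpha^*\alpha^{r+1}+b_r'\,\alpha^{r+2}\big)\quad\text{with }|b_r|,|b_r'|\le\tfrac12.\tag{2}$$

*Proof.* Put $x=s\theta$, and define the coefficients by
$$b(x)=x-1+e^{-x}=\sum_{r\ge1} b_rx^{r+1},\qquad \tilde b(x)=x+x^2-e^x+(1+x)e^{-x}=\sum_{r\ge1} b'_rx^{r+2}.$$
They are at most $1/2$ in absolute value. Differentiation gives
$$\partial_s\varphi=s^{-2}b(x)\,\partial_\theta\varphi,\qquad\partial_s\chi=s^{-2}b(x)\,\partial_\theta\chi+s^{-3}\tilde b(x).$$
These identities give (2) when it is applied to $e_\theta$. In particular the coefficients of $U$ are polynomials in $\alpha,\alpha^*$, so they have adjoints.

Next, $\langle e_\theta,\Lambda\rangle=e^{\chi(\theta)}$, and
$$\theta\theta'+\chi(\theta+\theta')=\chi(\theta)+\chi(\theta')+\varphi(\theta)\varphi(\theta').$$
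Exponentiating gives $\langle e_\theta,\Lambda e_{\theta'}\rangle=\langle Ue_\theta,Ue_{\theta'}\rangle$. Finally, $ye_\theta=(\theta+\partial_\theta)e_\theta$ gives $\langle e_\theta,(1+sy)\Lambda\rangle=e^{s\theta}e^{\chi(\theta)}$. So inserting the factor $1+sy$ multiplies the preceding inner product by $e^{s\theta}e^{s\theta'}$, as claimed. ∎

Now let $\mathcal P$ be the space of polynomial functions of $(u,g)$, with the inner product given by uniform $u$ and Gaussian $g$. Put $Y_i=\langle g_i,u\rangle$ and $\alpha_i=\langle u,\nabla_{g_i}\rangle$. Let $U_i$ be $U$ with $\alpha_i$ in place of $\alpha$. For a formal variable $\lambda$ and $|I|\le D$, define
$$L^I=\prod_{i\in I}(1+\lambda\sigma_iY_i)\prod_{i=1}^m\Lambda(\lambda\sigma_i,Y_i),\qquad V^I=\prod_{i=1}^mU_i(\lambda\sigma_i)\cdot\exp\Big(\lambda\sum_{i\in I}\sigma_i\alpha_i\Big).$$
For fixed $u$, the $Y_i$ are independent standard normals, independent of the components of $g$ orthogonal to $u$. The operator $\alpha_i$ differentiates in $Y_i$. So Lemma 2 gives
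$$L^I=(V^I)^*V^I.\tag{3}$$
A subscript $r$ on a series will denote its coefficient of $\lambda^r$.

**Weighted norms:** Decompose $\mathcal P$ orthogonally by spherical harmonic degree in $u$ and Hermite degree in $g$. Say an operator has *order $r$* if it changes each of these degrees by at most $3r$. The $r$th coefficient of every series below has order $r$. Let $X^{(j)}$ be the part of $X$ that changes the $u$-degree by exactly $j$.

Set $K=\lceil C_1D\ln(md)\rceil$, where $C_1\ge1$ is an absolute constant chosen in Section 5. Put $N=6K$ and $\omega=d^{1/4}$. By taking $c$ small in Theorem 3, we may assume
$$\kappa:=N^3\max\{\|\sigma\|_\infty/\omega,\ \|\sigma\|_2/\omega^3\}\le10^{-5}.$$

Let $\Pi_k$ project onto the part of $\mathcal P$ where both degrees are at most $k$. For $X$ of order $r\le K$, define the seminorms
$$\|X\|_r=\|\Pi_{N-3r}X\Pi_{N-3r}\|,\qquad|X|_r=\sum_j\omega^{j}\|X^{(j)}\|_r,\qquad[X]_r=\sum_j\omega^{|j|}\|X^{(j)}\|_r .$$
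Then $|X|_r\le[X]_r=[X^*]_r$.

If $X$ and $X'$ have orders $r$ and $t$, then $\|XX'\|_{r+t}\le\|X\|_r\|X'\|_t$. Indeed, an intermediate component contributes only if its degrees are at most $N-3(r+t)+3\min(r,t)=N-3\max(r,t)$. Summing over shifts gives the same inequality for $|\cdot|$ and $[\cdot]$.

**Lemma 3** *For $1\le r\le K$ we have $|V_r^I|_r\le(24\kappa)^r$.*

*Proof.* Multiplication by the coordinate $u_p$ equals $R_p+R_p^*$, where $R_p$ raises the harmonic degree by one. For a homogeneous harmonic polynomial $f$ of degree $k$, we have the standard identities
$$R_p^*f=\frac{\partial_pf}{2k+d-2},\qquad\sum_p\|\partial_pf\|^2=k(2k+d-2)\|f\|^2 .$$
Thus $\sum_p\|R_p^*f\|^2\le(k/d)\|f\|^2$. Also $\sum_p\|R_pf\|^2\le\sum_p\|u_pf\|^2=\|f\|^2$. Taking adjoints, for functions $f_p$ of $u$-degree below $N$,
$$\Big\|\sum_pR_pf_p\Big\|^2\le\frac Nd\sum_p\|f_p\|^2,\qquad\Big\|\sum_pR_p^*f_p\Big\|^2\le\sum_p\|f_p\|^2 .$$
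If $f$ has $g$-degree at most $N$, then $\sum_{i,p}\|\partial f/\partial g_{ip}\|^2\le N\|f\|^2$. So if its $u$-degree is also below $N$,
$$\Big(\sum_i\|\alpha_i^{(j)}f\|^2\Big)^{1/2}\le N\omega^{-1-j}\|f\|\qquad(j=\pm1).\tag{4}$$

Put $\beta=2N/\omega$. We claim that, at any order $r$ for which the number of factors is at most $3r$,
$$\Big|\sum_ic_i\alpha_i^k\Big|_r\le\|c\|_2\,\beta^k,\qquad\Big|\sum_ic_i\alpha_i^*\alpha_i^k\Big|_r\le4N^2\|c\|_\infty\,\beta^{k-1}\qquad(k\ge1).\tag{5}$$
For the first bound, expand each $\alpha_i$ as $\alpha_i^{(1)}+\alpha_i^{(-1)}$ and use Cauchy–Schwarz in $i$. By (4), each of the $2^k$ terms has weighted norm at most $\|c\|_2(N/\omega)^k$. For the second, apply the same argument to $\sum_ic_i\langle\alpha_if',\alpha_i^kf\rangle$. The factor $(\alpha_i^{(j)})^*$ has shift $-j$, so it contributes at most $N\omega^{-1-2j}\le N\omega$. The total is $2N\omega\|c\|_\infty\beta^k$, which is the stated bound.

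By (2), $\partial_\lambda V^\emptyset=V^\emptyset\sum_r\lambda^{r-1}H_r$, where
$$H_r=\sum_i\sigma_i^r\big(b_r\alpha_i^*\alpha_i^{r+1}+b'_r\alpha_i^{r+2}\big).$$
Since $\|\sigma\|_\infty\beta\le2\kappa/N^2$ and $\|\sigma\|_2\beta^3\le8\kappa$, (5) gives $|H_r|_r\le4(2\kappa)^r\le(8\kappa)^r$. The recursion $rV^\emptyset_r=\sum_{t=1}^rV^\emptyset_{r-t}H_t$ then gives $|V_r^\emptyset|_r\le(8\kappa)^r$.

Finally, $|\sum_{i\in I}\sigma_i\alpha_i|_1\le\sqrt D\|\sigma\|_\infty\beta\le8\kappa$. Multiplying the two series gives $|V_r^I|_r\le e(8\kappa)^r\le(24\kappa)^r$. ∎

**A pointwise factorization:** Call an operator on $\mathcal P$ *pointwise* if it commutes with multiplication by polynomials in $g$. Such an operator is a family $X(g)$ of operators on functions of $u$, and products and adjoints can be computed at each $g$ separately.

Fix $I$. Define a formal Cholesky factor of $L^I$ by $\Gamma_0=\mathrm{Id}$ and
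$$\Gamma_r=\tfrac12X^{(0)}+\sum_{j<0}X^{(j)},\qquad\text{where }X=L_r^I-\sum_{0<t<r}\Gamma_t^*\Gamma_{r-t}.$$
Here $X$ is self-adjoint, so $\Gamma_r+\Gamma_r^*=X$. Therefore
$$L^I=\Gamma^*\Gamma.\tag{6}$$
Each $\Gamma_r$ is pointwise and never raises the $u$-degree. The same holds for the coefficients of the formal inverse $\Theta=\Gamma^{-1}$. Moreover $\Gamma_r^{(0)}$ is self-adjoint.

**Lemma 4** *For $0\le r\le K$ we have $|\Gamma_r|_r\le2^{-r}$ and $|\Theta_r|_r\le2^{-r}$.*

*Proof.* Let $Q=V^I\Theta$. Then $V^I=Q\Gamma$, and (3) and (6) give $Q^*Q=\mathrm{Id}$. Comparing coefficients for $r\ge1$,
$$Q_r+\Gamma_r=A:=V_r^I-\sum_{0<t<r}Q_t\Gamma_{r-t},\qquad Q_r+Q_r^*=B:=-\sum_{0<t<r}Q_t^*Q_{r-t}.$$
The triangular form of $\Gamma_r$ lets us solve for $Q_r$. For $j>0$,
$$Q_r^{(j)}=A^{(j)},\qquad Q_r^{(-j)}=B^{(-j)}-(A^{(j)})^*,\qquad Q_r^{(0)}=\tfrac12\big(B^{(0)}+A^{(0)}-(A^{(0)})^*\big).$$
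Only nonnegative shifts of $A$ occur, and on these the weights in $|\cdot|$ and $[\cdot]$ agree. Hence
$$[Q_r]_r\le2|A|_r+[B]_r,\qquad|\Gamma_r|_r\le3|A|_r+[B]_r .$$
Let $x_r=\max\{[Q_r]_r,|\Gamma_r|_r\}$. Since $24\kappa\le1/1600$, Lemma 3 gives
$$x_r\le3\cdot1600^{-r}+4\sum_{0<t<r}x_tx_{r-t}.$$
Induction now yields $x_r\le4^{-r}/(40r^2)$. The inductive step uses $\sum_{0<t<r}t^{-2}(r-t)^{-2}\le7/r^2$ and $\frac3{400}+\frac{28}{1600}=\frac1{40}$.

Finally $\Theta_r=-\sum_{t=1}^r\Gamma_t\Theta_{r-t}$, so inductively $|\Theta_r|_r\le\sum_{t\ge1}4^{-t}2^{t-r}\le2^{-r}$. ∎

## 5 Truncation: From series to polynomials

We now cut the series off at order $K$ and set $\lambda=1$. No convergence of the full series is needed.

*Proof of Theorem 3.* Take $\bar L=\sum_{r\le K}L_r^\emptyset$. Let $\mathcal E$ be the space of polynomials in $u$ of degree at most $D$, with the $L^2$ norm of the sphere. Its dimension is at most $(d+1)^D$. Below, the constants implicit in $O(D)$ do not depend on $C_1$.

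**The main term:** Fix $I$. The operators $\Gamma_r(g)$ and $\Theta_r(g)$ map $\mathcal E$ to itself. For $q\in\mathcal E$ and $r\le K$, both degrees of $q$ and of $\Gamma_rq$ are at most $3K\le N-3r$. Only shifts $-D\le j\le0$ act on $q$. So Lemma 4 gives
$$\mathrm E\,\|\Gamma_r(g)q\|^2\le\omega^{2D}4^{-r}\|q\|^2 .$$
Sum this over an orthonormal basis, and argue likewise for $\Theta_r$. For the operator norms on $\mathcal E$ we obtain
$$\mathrm E\|\Gamma_r(g)\|^2,\ \ \mathrm E\|\Theta_r(g)\|^2\ \le\ d^{O(D)}4^{-r}.\tag{7}$$

Put $\bar\Gamma=\sum_{r\le K}\Gamma_r(g)$ and $\bar\Theta=\sum_{r\le K}\Theta_r(g)$. By (6), at every $g$,
$$\int q^2\sum_{r\le K}L_r^I\,du=\|\bar\Gamma q\|^2-\sum_{r,t\le K,\ r+t>K}\langle\Gamma_r(g)q,\Gamma_t(g)q\rangle.\tag{8}$$
By (7) and Cauchy–Schwarz, the last sum is a quadratic form of expected norm at most $d^{O(D)}K^22^{-K}$. The same bound holds for the expected norm of
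$$\bar\Theta\bar\Gamma-\mathrm{Id}=\sum_{r,t\le K,\ r+t>K}\Theta_r(g)\Gamma_t(g).$$
Also $\mathrm E\|\bar\Theta\|\le d^{O(D)}$.

**The boundary terms:** The integral in Theorem 3 exceeds the left side of (8) by
$$\sum_{J\subseteq I}\ \sum_{K-|J|<r\le K}\int q^2\prod_{i\in J}(\sigma_iY_i)\,L_r^\emptyset\,du.\tag{9}$$
In this sum we may replace $L_r^\emptyset$ by its projection $L_r^\flat$ onto $u$-degree at most $3D$.

Since $V^\emptyset1=1$, (3) gives $L_r^\emptyset=(V_r^\emptyset)^*1$. The component of this function of $u$-degree $k$ has norm at most $\|(V_r^\emptyset)^{(-k)}\|_r$. So Lemma 3 gives $\|L_r^\flat\|\le\omega^{3D}2^{-r}$ in $\mathcal P$.

In a rotation invariant space of polynomials on the sphere, the supremum norm is at most the $L^2$ norm times the square root of the dimension. Hence $\mathrm E\sup_u|L_r^\flat|\le d^{O(D)}2^{-r}$. Also $\sigma_i\le\omega$, and $\max_i\|g_i\|^2\le100md$ with probability at least $0.99$. On that event, (9) is at most
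$$(md)^{O(D)}\|q\|^2\sum_{K-D<r\le K}\sup_u|L_r^\flat|$$
in absolute value.

**Positivity:** There are at most $(m+1)^D$ sets $I$. By Markov's inequality and a union bound, there is a number $Z=(md)^{O(D)}$ such that, with probability at least $0.9$, the following hold for all $I$:

- $\|\bar\Theta\|\le Z$.
- The operator $\bar\Theta\bar\Gamma-\mathrm{Id}$, the last sum in (8), and the form (9) each have norm at most $ZK^22^{-K}$.

Choose $C_1$ so large that $ZK^22^{-K}\le1/(16Z^2)$. Then $\|\bar\Theta\bar\Gamma q\|\ge\|q\|/2$, so $\|\bar\Gamma q\|\ge\|q\|/(2Z)$. The integral in Theorem 3 is therefore at least
$$\Big(\frac1{4Z^2}-\frac2{16Z^2}\Big)\|q\|^2>0.\qquad∎$$

**Note 2** *Theorem 3 also gives a polynomial gap for bounding the radius of a polytope. With $m=C_0d$, the polytope $\{x:\langle g_i,x\rangle\ge-1\ \forall i\}$ lies in the ball of radius 4 with probability at least $0.9$, by item 4 in the proof of Lemma 1. Now take all $\sigma_i$ equal. With probability at least $0.9$, proofs of degree $D$ cannot exclude a point of the polytope of norm $cd^{1/4}/(D\ln d)^3$.*

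## 6 Conclusions

For homogeneous Gaussian halfspaces, order $d/\epsilon$ examples suffice both to find an accurate hypothesis efficiently and to make its accuracy certain. Proving that accuracy by sums of squares of constant or polylogarithmic degree takes $d^{5/4}/\epsilon$ examples, up to powers of $\ln d$, and degree 2 already achieves this. Within this proof system, a small increase in computation cannot recover the data efficiency of Schuurmans and Greiner's rule. For fixed $0<\eta<1/4$, reducing the sample to $d^{5/4-\eta}/\epsilon$ requires degree $\Omega(d^{\eta/3}/\ln d)$, while degree $O(d^{4\eta}\ln d)$ suffices.

Two questions remain. The first is the exact dependence on $D$, which we have placed between $D^{-3}$ and $D^{-1/4}$. The related tradeoff for certifying restricted isometry (Ding et al., 2021) suggests the latter. The second is whether the exponent $5/4$ is necessary for all polynomial time CAC-learners under a standard hardness assumption.
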